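\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}

\title{Hidden Convexity and Convex Recovery of Sparse Signals\\ in Analytic Dictionaries, without Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\ell_0$ pseudonorm of a vector, relative to a dictionary, is the least number of atoms needed to write it. For the canonical basis, it is known to agree with a convex function on the Euclidean unit sphere. We ask whether convex minimization can replace sparse optimization when the atoms form a continuum and may be arbitrarily close. More generally, we treat any model in $\RR^n$ that is the image of $[-1,1]^k$ by a map which is holomorphic, and bounded by~$1$, on the polydisk of radius~$2$. We assume nothing about separation, coherence, curvature or conditioning.

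First, we cover the nondegenerate part of a polynomial image by holomorphic charts whose number is only singly exponential in $k$. Second, we deduce that each model has one convex function whose minimization recovers any given signal of the model to precision $\varepsilon$, with high probability, from $O\big(k^2\log(2k\log(e/\varepsilon))+k\log n\big)$ Gaussian measurements. Third, for polynomial models, recovery is exact wherever the parametrization has an injective differential, at a cost that is logarithmic in the degree and doubly logarithmic in the condition number. These are existence results: we do not claim that the convex function can be evaluated efficiently.
\end{abstract}

\section{Introduction}

A \emph{dictionary} is a family of vectors $a(\theta)\in\RR^n$, called atoms. The associated \emph{$\ell_0$ pseudonorm} of $x$ is the least $s$ such that $x=\sum_{i=1}^s c_i a(\theta_i)$. In many problems, such as the deconvolution of point sources, the parameter $\theta$ is continuous and the atoms depend analytically on it. The $s$-sparse vectors then form a curved set, with singularities where atoms collide or become dependent.

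The usual convex surrogate of $\ell_0$ is the atomic norm \cite{CRPW}. For signed coefficients, its recovery guarantees require separated atoms; see \cite{CFG,PKP}. For the Fourier dictionary, the nuclear norm of a Hankel matrix removes this requirement \cite{CQXY}, with fewer measurements than we need here, but it relies on the algebra of exponentials. For general coherent dictionaries, even finite ones, we refer to \cite{ZWJ} for the failure of separable penalties, and to \cite{KKMR} for the failure of preconditioned $\ell_1$ norms. The search for the best convex regularizer of a model is formalized in \cite{TGV}. For general nonlinear models, the guarantees that we know of concern embeddings or nonconvex decoders. They involve the logarithm of the condition number of a manifold \cite{BW}, or the logarithm of the precision \cite{BJPD}.

Our starting point is the work of Chancelier and De Lara \cite{CDL}. For the canonical basis and suitable source norms, they prove a \emph{convex factorization}: on the unit sphere, $\ell_0$ coincides with a convex function, and its Capra-subdifferentials are the subdifferentials of that function. They propose to draw new sparsity-inducing terms from this hidden convexity, with exact sparse optimization in view. What decides recovery, however, is the size of the subdifferentials. We show that, in a coherent dictionary, matching the values of $\ell_0$ on the Euclidean sphere can force them to be small. We therefore give up the values and ask for large subdifferentials.

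In this paper, we prove that this form of hidden convexity holds for \emph{every} bounded analytic model, at \emph{every} point, singular points included. For a model with $k$ parameters in $\RR^n$, normalized as in Definition~\ref{de:model}, Theorem~\ref{th:main} gives one convex function $R$ such that
\[
\EE\,\dist\big(\xi,\partial_\varepsilon R(x)\big)^2\le C\Big(k^2\log\big(2k\log(e/\varepsilon)\big)+k\log n\Big)
\]
for all $x$ in the model and all $\varepsilon\in\,]0,1]$, where $\xi$ is a standard Gaussian vector. The left-hand side controls the number of Gaussian measurements needed to recover a fixed $x$ to precision $\varepsilon$, and the risk of denoising. For fixed $k$, the order $\log\log(1/\varepsilon)$ cannot be improved. For polynomial models, Theorem~\ref{th:exact} reaches $\varepsilon=0$ at all regular parameters. For $s$ atoms with $p$ parameters each, we have $k=s(p+1)$.

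The main tool is a covering theorem. Coverings by a number of analytic charts that is polylogarithmic in the precision go back to Yomdin \cite{Yomdin}, and were obtained in all dimensions in \cite{CPW,BN}. As far as we know, their dependence on the dimension is not explicit. That dependence is essential here, because the number of measurements is governed by the logarithm of the number of charts. We obtain a singly exponential bound by cutting the variety with one hypersurface at a time, and never taking discriminants. The hypersurface is a level set of a derivative, an idea borrowed from maximal contact in resolution of singularities. To pass from charts to a convex function, we modify the variational principle of semi-discrete optimal transport \cite{AHA}, using a contact argument in the style of Alexandrov's.

The rest of the text has three parts. Sect.~\ref{se:background} relates subdifferentials to recovery. Sect.~\ref{se:cover} proves the covering theorem. Sect.~\ref{se:convex} constructs the convex function and derives the main results. Appendix~\ref{ap} states the four classical theorems that we use.

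\section{Subdifferentials and recovery in analytic models}\label{se:background}

In \S\ref{ss:models}, we define analytic models. In \S\ref{ss:size}, we recall why large subdifferentials imply recovery. In \S\ref{ss:factor}, we show that convex factorization does not provide them.

\subsection{Notation and analytic models}\label{ss:models}

We write $\|\cdot\|$ for the Euclidean or Hermitian norm, $|\cdot|$ for the supremum norm of a vector, and $\DD$ for the open unit disk of $\CC$. The letter $C$ denotes universal constants, which may change from line to line. A holomorphic map is \emph{real} if it sends real points to real points.

\begin{definition}\label{de:model}
An \emph{analytic model} with $k\ge1$ parameters and $M$ pieces is a set
\[
X=\bigcup_{i=1}^M\Phi_i\big([-1,1]^k\big)\subset\RR^n ,
\]
where each $\Phi_i$ is a real holomorphic map on a neighborhood of the polydisk $\{t\in\CC^k:|t|\le2\}$, with $\|\Phi_i\|\le1$ on that polydisk.
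\end{definition}

\subsection{Gaussian distance to a subdifferential}\label{ss:size}

Let $\xi$ be a standard Gaussian vector of $\RR^n$. For a closed set $S\subset\RR^n$, we put
\[
\delta(S)=\EE\,\dist(\xi,S)^2 ,\qquad \delta(\emptyset)=+\infty .
\]
Thus $\delta$ is small on large sets. For a convex function $R$ and $\varepsilon\ge0$, we put
\[
\partial_\varepsilon R(x)=\big\{y\in\RR^n : R(z)\ge R(x)+\scal{y}{z-x}-\varepsilon,\ \forall z\in\RR^n\big\},\qquad \partial R=\partial_0R .
\]
The next proposition adapts standard arguments \cite{CRPW,OH} to $\varepsilon>0$.

\begin{proposition}\label{pr:recovery}
Let $R:\RR^n\to\RR$ be convex, and let $x\in\RR^n$ and $\varepsilon\ge0$ be such that $\delta(\partial_\varepsilon R(x))\le H$.
\begin{enumerate}
\item[(a)] Let $\Gamma$ be an $m\times n$ matrix with independent standard Gaussian entries. Let $\lambda>0$ be such that $\nu=\sqrt{m-1}-\sqrt H-1-\lambda>0$. With probability at least $1-e^{-\lambda^2/2}$, the following holds. Whenever $\|\Gamma x-b\|\le\eta$, the convex problem
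\begin{equation}\label{eq:program}
\min\big\{R(z):\|\Gamma z-b\|\le\eta\big\}
\end{equation}
has solutions, and they all lie within distance $\max\{\varepsilon,2\eta/\nu\}$ of $x$.
\item[(b)] Let $x^*\in\RR^n$ and $\sigma>0$, and let $\hat x$ minimize $z\mapsto\frac12\|x^*+\sigma\xi-z\|^2+\sigma R(z)$. Then
\[
\EE\|\hat x-x^*\|^2\le\|x-x^*\|^2+\sigma^2H+2\sigma\varepsilon .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $U$ be the set of the vectors $v/\|v\|$ such that $\|v\|>\varepsilon$ and $R(x+v)\le R(x)$. For $y\in\partial_\varepsilon R(x)$ and such a $v$, we have $\scal{y}{v}\le\varepsilon$. Hence $\scal{\xi}{u}\le\|\xi-y\|+1$ for all $u\in U$, so that $\EE\sup_{u\in U}\scal{\xi}{u}\le\sqrt H+1$. By Gordon's theorem (A2), with the stated probability, $\|\Gamma u\|\ge\nu$ on $U$. On that event, any feasible $z$ with $R(z)\le R(x)$ satisfies $\|z-x\|\le\varepsilon$ or $\nu\|z-x\|\le2\eta$. These $z$ form a compact set containing $x$, which gives the claim.

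(b) The vector $\xi+(x^*-\hat x)/\sigma$ belongs to $\partial R(\hat x)$. For $y\in\partial_\varepsilon R(x)$, adding the two subgradient inequalities gives $\scal{\hat x-x^*}{\hat x-x}\le\sigma\scal{\xi-y}{\hat x-x}+\sigma\varepsilon$. Therefore
\[
\|\hat x-x^*\|^2+\|\hat x-x\|^2-\|x-x^*\|^2\le\sigma^2\|\xi-y\|^2+\|\hat x-x\|^2+2\sigma\varepsilon .
\]
We minimize over $y$ and take expectations.
\end{proof}

\subsection{Convex factorization does not give large subdifferentials}\label{ss:factor}

A convex function that coincides with $\ell_0$ on the Euclidean sphere takes the same value at all unit atoms. This alone is an obstruction.

\begin{proposition}\label{pr:factor}
For $n\ge2$, there are unit vectors $a_0,\dots,a_{n-1}\in\RR^n$ such that $\delta(\partial\mathcal L(a_0))\ge(n-1)/4$ for every convex function $\mathcal L$ that takes the same finite value at all of them.
\end{proposition}

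\begin{proof}
Let $e_0,\dots,e_{n-1}$ be an orthonormal basis and $c=(n-1)^{-1/2}$. We take $a_0=e_0$ and $a_j=e_0\cos\alpha+e_j\sin\alpha$, where $\alpha=2\arctan c$. Each $y\in\partial\mathcal L(a_0)$ satisfies $\scal{y}{a_j-a_0}\le0$, that is, $\scal{y}{e_j-ce_0}\le0$. Put $v=\sum_{j\ge1}\xi_j^+(e_j-ce_0)$ and $S=\sum_{j\ge1}(\xi_j^+)^2$. Then $\scal{y}{v}\le0$ and $\|v\|^2\le2S$. When $S>0$, the distance from $\xi$ to $\partial\mathcal L(a_0)$ is at least $\scal{\xi}{v}/\|v\|$, whose mean over $\xi_0$ is $S/\|v\|\ge\sqrt{S/2}$. We conclude by Jensen's inequality, as $\EE S=(n-1)/2$.
\end{proof}

For the same dictionary, Theorem~\ref{th:exact} gives a convex function $R$ with $\delta(\partial R(a_j))\le C\log n$ for all $j$.

\section{Covering polynomial images by balanced charts}\label{se:cover}

In \S\ref{ss:systems}, we define charts and systems, and we show that finitely many Taylor coefficients control analytic continuation. In \S\ref{ss:derived}, we lower the dimension of a system by one. In \S\ref{ss:covering}, we deduce the covering theorem.

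\subsection{Balanced charts, systems and analytic continuation}\label{ss:systems}

\begin{definition}\label{de:chart}
Let $L\ge1$. An \emph{$L$-balanced chart} is a real holomorphic map $\Psi:\DD^k\to\CC^n$, together with numbers $r_1,\dots,r_k>0$, such that the $n\times k$ matrix
\[
E(w)=\big(\partial_1\Psi(w)/r_1,\dots,\partial_k\Psi(w)/r_k\big)
\]
has columns of norm at most $L$ on $\DD^k$, and satisfies $\det(E(w)^\top E(w))\ge1$ for real $w$. The chart \emph{covers} the set $\Psi([-\frac12,\frac12]^k)$.
\end{definition}

The radii $r_b$ are arbitrary, so that a chart may be a very thin curved tube.

Throughout this section, $B=2k+2$, the integer $N\ge\max\{B,20\}$ will be fixed in \S\ref{ss:covering}, and $N'=150N$. A polynomial has \emph{size} $(d,h)$, with $d\ge1$ and $h\ge0$, if its degree is at most $d$ and the moduli of its coefficients sum to at most $e^h$. For maps and matrices, this is meant entrywise.

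\begin{definition}\label{de:system}
A \emph{system} of dimension $j\le k$ in $\CC^q$ consists of a polynomial map $F:\CC^q\to\CC^{q-j}$, a linear map $\pi:\CC^q\to\CC^j$ with $\|\pi z\|\le\sqrt k\,|z|$, and a polynomial $q\times q$ matrix $K$. All have real coefficients, and
\[
K(z)J(z)=\mathrm{Id}\quad\text{for } z\in Z=F^{-1}(0),
\]
where $J$ is the Jacobian matrix of $(F,\pi)$. We denote by $Y_1,\dots,Y_j$ the last $j$ columns of $K$. We write $(d,h)$ for a size of $(F,\pi,K)$, and $(d_Y,h_Y)$ for a size of the $Y_b$, with $d_Y\le d$ and $h_Y\le h$. The system is \emph{tame} if
\[
2^N\ge8A^5,\quad\text{where } A=2qd^2e^h(B+1)^d .
\]
\end{definition}

The set $Z$ is smooth of pure dimension $j$, or empty. At each $z\in Z$, there is a unique holomorphic germ $\tau_z:(\CC^j,0)\to(Z,z)$ such that $\pi\tau_z(v)=\pi z+v$. It satisfies $\partial_b\tau_z=Y_b(\tau_z)$. Viewing the $Y_b$ as vector fields, we get $\partial^\alpha(f\circ\tau_z)=(Y^\alpha f)\circ\tau_z$ for any polynomial $f$. In particular, the Taylor coefficients of $\tau_z$ are polynomial in $z$.

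\begin{lemma}\label{le:continuation}
Consider a tame system, a point $z\in Z$ with $|z|\le B$, a complex subspace $V\subset\CC^j$ and $r>0$. Suppose that the Taylor polynomial $\hat\tau$ of order $N$ of $\tau_z$ satisfies
\[
|\hat\tau(v)-z|\le\tfrac12\quad\text{for } v\in V,\ \|v\|\le2r .
\]
Then $\tau_z$ extends holomorphically to $\{v\in V:\|v\|<r\}$, with values in $Z$ and with $|\tau_z(v)-z|\le1$. The extension is real when $z$ and $v$ are. If $z$ depends holomorphically on parameters, and the assumptions hold for all of them, then the extension is jointly holomorphic.
\end{lemma}

\begin{proof}
We use operator norms for $|\cdot|$. On the polydisk of radius $B+1$, the number $A$ bounds $F$, $J$, $K$ and the Lipschitz constant of $J$. The maps $F\circ\hat\tau$ and $(KJ-\mathrm{Id})\circ\hat\tau$ vanish to order $N+1$ at $0$, because they vanish identically when $\hat\tau$ is replaced by $\tau_z$. On $V$, they are bounded by $2A^2$ for $\|v\|\le2r$. By the Schwarz lemma, they are bounded by $\theta=2^{-N}A^2\le1/(8A^3)$ for $\|v\|\le r$.

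Note that $\pi\hat\tau(v)=\pi z+v$. On the ball $|w|\le\omega=1/(4A^2)$, consider the map
\[
w\mapsto w-K(\hat\tau(v))\,\big(F(\hat\tau(v)+w),\,\pi w\big).
\]
Its differential has norm at most $\theta+A^2\omega\le\frac12$, and its value at $0$ has norm at most $A\theta\le\omega/2$. It is thus a contraction of the ball, with a fixed point $w(v)$, and $w(0)=0$. The matrix $K(\hat\tau(v))$ is invertible, since $\theta<1$. Hence $\hat\tau(v)+w(v)$ lies in $Z$, and its image by $\pi$ is $\pi z+v$. The fixed point is the uniform limit of the iterates started at $0$, which gives holomorphy, reality and the dependence on parameters.
\end{proof}

\subsection{Derived systems}\label{ss:derived}

We now turn the Taylor coefficients into new unknowns, and we fix the value of one of them. A \emph{datum} for a system of dimension $j\ge1$ consists of
\[
O\in\mathrm O(j),\quad 0<\rho\le\sqrt k,\quad a\in\{1,\dots,q\},\quad i\in\{1,\dots,N'\},\quad \gamma\in[-B,B].
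\]
Given a datum, we first replace $\pi$ by $O\pi$ and the matrix $(Y_1,\dots,Y_j)$ by $(Y_1,\dots,Y_j)O^\top$, without changing notation. Then we put, for $z\in Z$ and a multi-index $\alpha$ of length $|\alpha|=\sum_b\alpha_b$,
\[
z^{[\alpha]}=\frac{\rho^{|\alpha|}}{(|\alpha|!)^2}\,\partial^\alpha\tau_z(0)\in\CC^q,\qquad G_0(z)=z_a^{[(i-1)e_j]},\qquad G_1(z)=z_a^{[ie_j]} .
\]
As functions on $Z$, these satisfy
\begin{equation}\label{eq:shift}
\rho\,Y_b\,z^{[\alpha]}=(|\alpha|+1)^2\,z^{[\alpha+e_b]} .
\end{equation}
Let $I$ be the set of the $\alpha$ with $|\alpha|\le N'$ and $\alpha_1+\dots+\alpha_{j-1}\le1$. Its cardinality is $\#I\le k(N'+1)$.

\begin{lemma}\label{le:derived}
For each datum, there is a system of dimension $j-1$, called \emph{derived}, with unknowns $((\zeta_\alpha)_{\alpha\in I},u)$, with linear map $(\pi_1\zeta_0,\dots,\pi_{j-1}\zeta_0)$, and with zero set
\[
Z'=\Big\{\big((z^{[\alpha]})_{\alpha\in I},u\big): z\in Z,\ G_0(z)=\gamma,\ 4uG_1(z)=1\Big\}.
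\]
It satisfies $q'\le N^4q$, $\deg Z'\le2(N'd)^j\deg Z$, and
\begin{equation}\label{eq:sizes}
\begin{aligned}
d_Y'&\le d_Y+4, & h_Y'&\le h_Y+Cd_Y\log N,\\
d'&\le d+d_Y+5, & h'&\le h+h_Y+Cd\log N .
\end{aligned}
\end{equation}
Moreover, on $Z'$ and for $b<j$,
\begin{equation}\label{eq:slope}
Y_bG_0/Y_jG_0=4u\,(\zeta_{(i-1)e_j+e_b})_a .
\end{equation}
\end{lemma}

\begin{proof}
Equation~\eqref{eq:slope} follows from \eqref{eq:shift}. The rotation adds at most $\log k$ to $h$ and $h_Y$. We then proceed in three steps.

\emph{Adding the jets.} Let $\mathcal A$ be the quotient of $\CC[v_1,\dots,v_j]$ by the monomials $v^\alpha$ with $\alpha\notin I$. We give it the basis $b_\alpha=(|\alpha|!)^2v^\alpha/\alpha!$. The product $b_\alpha b_\beta$ is either $0$ or $c\,b_{\alpha+\beta}$, where
\[
0<c=\frac{(\alpha+\beta)!}{\alpha!\,\beta!}\binom{|\alpha|+|\beta|}{|\alpha|}^{-2}\le1 .
\]
We identify $\zeta=(\zeta_\alpha)$ with $\sum_\alpha\zeta_\alpha b_\alpha\in\mathcal A^q$. If $f$ has size $(d,h)$, then the coordinates of $f(\zeta)\in\mathcal A$ have size $(d,h+d\log\#I)$, and so has the matrix of the multiplication by $f(\zeta)$.

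Consider the map $\zeta\mapsto(F(\zeta),\pi\zeta-\rho v)\in\mathcal A^q$. We keep its $j$ coordinates $\pi\zeta_0$ as the linear map, and we set all its other coordinates to zero. If $\zeta$ is a solution, then $z=\zeta_0\in Z$, and the other $\zeta_\alpha$ are determined by induction on $|\alpha|$, because $J(z)$ is invertible. The solutions are therefore the elements $\tau_z(\rho v)=\sum_\alpha z^{[\alpha]}b_\alpha$, for $z\in Z$. The Jacobian of the map is the multiplication by $J(\zeta)$. At a solution, its inverse is the multiplication by $K(\zeta)$, which we denote by $\bar K$. The columns of $\bar K$ associated with $\pi\zeta_0$ are the vectors $Y_b(\zeta)\in\mathcal A^q$.

\emph{Adding $u$.} The functions $G_0$ and $G_1$ are now coordinates. Let $g_0$ and $g_1$ be the corresponding row vectors. After we add the unknown $u$ and the equation $4uG_1-1=0$, the inverse of the Jacobian on the zero set is
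\[
K^+=\begin{pmatrix}\bar K&0\\-4u^2g_1\bar K&u\end{pmatrix}.
\]
This matrix has degree at most $d+2$. Its columns $Y_b^+$ associated with $\pi\zeta_0$ have degree at most $d_Y+2$.

\emph{Cutting.} We replace the component $\pi_j\zeta_0$ by the equation $G_0-\gamma=0$. This changes one row of the Jacobian; let $e_*$ be the basis vector with the index of that row. By \eqref{eq:shift}, we have $g_0Y_j^+=i^2G_1/\rho$ on the zero set, and the inverse of this number is $4\rho u/i^2$. By the Sherman--Morrison formula, the new inverse is
\[
K'=K^+-\frac{4\rho u}{i^2}\,Y_j^+\,\big(g_0K^+-e_*^\top\big).
\]
By \eqref{eq:slope}, its column associated with $\pi_b\zeta_0$, for $b<j$, agrees on $Z'$ with
\[
Y_b'=Y_b^+-4u\,(\zeta_{(i-1)e_j+e_b})_a\,Y_j^+ ,
\]
and we replace that column by $Y'_b$. The bounds \eqref{eq:sizes} can be read from these formulas, and $q'=q\,\#I+1\le N^4q$.

Finally, the zero set of the first step is the graph over $Z$ of a polynomial map of degree at most $N'd$. The set $Z'$ is the intersection of the cylinder over this graph with a quadric and a hyperplane. The bound on $\deg Z'$ follows from (A4).
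\end{proof}

The next lemma shows that a small number of derived systems pass close to all bounded real points.

\begin{lemma}\label{le:descent}
For a tame system of dimension $j\ge1$, there is a set of at most $qN^{Ck}$ data with the following property. For each real $x\in Z$ with $|x|\le B-1$, there are a datum in the set and a real $\lambda$, with $|\lambda|\le\rho/(12BN)$, such that
\begin{enumerate}
\item[(a)] $\tau_x$ extends holomorphically to the ball of radius $\rho/(12N)$;
\item[(b)] some real $z'\in Z'$, with $|z'|\le\max\{|x|+1,2\}$, has component $\zeta_0=\tau_x(\lambda e_j)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Choice of $\rho$.} Let $M_l$ be the maximum, over the coordinates $a$, of the norm of the symmetric $l$-linear form $D^l(\tau_x)_a(0)$ on the Euclidean space $\RR^j$. We put
\[
\mu(\rho)=\max_{1\le l\le N'}\rho^lM_l/(l!)^2 .
\]
Since $\pi D\tau_x(0)=\mathrm{Id}$, we have $M_1\ge k^{-1/2}$. Let $\rho$ be the largest integer power of $2^{1/N'}$ such that $\mu(\rho)\le1$. Then $\rho\le\sqrt k$ and $\mu(\rho)\ge\frac12$.

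Applying $l\le N'$ of the fields $Y_b$ to a coordinate gives a polynomial of degree at most $ld$, the moduli of whose coefficients sum to at most $(N'de^h)^l$. Hence $M_l\le(kN'A)^l$, and $\rho\ge1/(2kN'A)\ge4^{-N}$. This leaves at most $3NN'$ values of $\rho$.

\emph{Choice of $a$, $i$ and $O$.} Choose $a$ and $l=i$ that achieve $\mu(\rho)$. By Banach's theorem (A3), the form $\rho^iD^i(\tau_x)_a(0)/(i!)^2$ has modulus at least $\frac12$ at $(v,\dots,v)$, for some unit vector $v$. We replace $v$ by the closest point of a fixed $1/(4N')$-net of the unit sphere, of cardinality at most $(12N')^k$. As the form has norm at most $1$, the modulus remains at least $\frac14$. To each point $v$ of the net, we attach one matrix $O$ with $Ov=e_j$. After this rotation,
\begin{equation}\label{eq:atx}
|G_1(x)|\ge\tfrac14,\qquad |x^{[\alpha]}|\le1\quad\text{for }1\le|\alpha|\le N'.
\end{equation}

\emph{Continuation.} Let $r=\rho/(12N)$, and let $v\in\CC^j$ with $\|v\|\le2r$. Splitting $v$ into real and imaginary parts, we bound the Taylor term of order $l\in\{1,\dots,N\}$ of $\tau_x$ by
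\[
(4r)^lM_l/l!\le(4r/\rho)^l\,l!\le3^{-l}.
\]
Lemma~\ref{le:continuation} applies with $V=\CC^j$. This proves (a), with $|\tau_x-x|\le1$ on the ball.

\emph{Stability of the jets.} Let $s_0=1/(16(N'+1)^2)$, so that $s_0\rho\le\rho/(12BN)\le r/2$. We put $x(s)=\tau_x(s\rho e_j)$ for real $s$ with $|s|\le s_0$. Let $\beta$ have length $N'+1$ and at most two nonzero entries. Cauchy's inequality on a disk or bidisk of radius $r/4$ gives
\[
|x(s)^{[\beta]}|\le\frac{(48N)^{N'+1}}{(N'+1)!}\le\Big(\frac{48eN}{N'+1}\Big)^{N'+1}\le1 .
\]
By \eqref{eq:shift}, the derivative of $x(s)^{[\alpha]}$ is $(|\alpha|+1)^2x(s)^{[\alpha+e_j]}$. Using \eqref{eq:atx}, a downward induction on $|\alpha|$ then gives
\[
|x(s)^{[\alpha]}-x^{[\alpha]}|\le2(N'+1)^2s_0=\tfrac18\quad\text{for all }\alpha\in I .
\]

\emph{Choice of $\gamma$.} It follows that $|G_1(x(s))|\ge\frac18$. The derivative of $G_0(x(s))$ is $i^2G_1(x(s))$, so that $G_0(x(s))$ sweeps a closed interval of length at least $s_0/4$, contained in $[-B,B]$. We choose $s$ such that $\gamma=G_0(x(s))$ is an integer multiple of $s_0/4$. This leaves at most $8B/s_0+1$ values of $\gamma$. Then (b) holds with $\lambda=s\rho$ and $u=1/(4G_1(x(s)))$, since $|u|\le2$.

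Multiplying the numbers of choices of $\rho$, $a$, $i$, $O$ and $\gamma$ gives at most $qN^{Ck}$ data.
\end{proof}

\subsection{The covering theorem}\label{ss:covering}

\begin{theorem}\label{th:cover}
Let $P:\CC^k\to\CC^n$ be a real polynomial map of degree at most $D\ge1$, with $|P|\le2$ on $\DD^k$. Let $T\ge1$, and let $\Omega$ be the set of the $t\in[-1,1]^k$ at which some $k\times k$ minor of the Jacobian matrix $P'(t)$ has modulus at least $e^{-T}$. Then $P(\Omega)$ is covered by at most
\[
\exp\Big(C\big(k^2\log(2kDT)+k\log n\big)\Big)
\]
$L$-balanced charts, with $L=\sqrt n\,(2k)^{Ck}$.
\end{theorem}

\begin{proof}
\emph{The initial system.} We fix a set $\Sigma$ of $k$ rows, among at most $n^k$, and we put $\Delta=\det P'_\Sigma$. We treat the $t\in\Omega$ at which $\Delta$ is a minor of largest modulus. Consider the unknowns $(y,t,u,W)\in\CC^k\times\CC^k\times\CC\times\CC^{n\times k}$, the linear map $\pi(y,t,u,W)=y$, and the equations
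\[
y=P_\Sigma(t),\qquad u\Delta(t)=e^{-T},\qquad W=e^Tu\,P'(t)\adj P'_\Sigma(t).
\]
On the zero set $Z$, we have $W=P'(P'_\Sigma)^{-1}$. By Cramer's rule, each $t$ under consideration gives a real point of $Z$ with supremum norm at most $2$.

If we list $\pi$ first, the Jacobian is block triangular, with diagonal blocks $\mathrm{Id}$, $-P'_\Sigma$, $\Delta$, $\mathrm{Id}$. On $Z$, the two middle blocks have the polynomial inverses $-e^Tu\adj P'_\Sigma$ and $e^Tu$. Block substitution thus gives a matrix $K$ as in Definition~\ref{de:system}. The coefficients of $P$ have modulus at most $2$, so that we obtain a system of dimension $k$ with
\[
q\le4kn,\qquad d\le CkD,\qquad h\le C(T+k^3D+\log n).
\]
The set $Z$ is a graph over the hypersurface $\{u\Delta(t)=e^{-T}\}$, hence $\deg Z\le(kD+1)^{k+1}$ by (A4).

\emph{Choice of $N$.} Let $U=2kDT\log(en)$. By Lemma~\ref{le:derived}, every system obtained from the initial one by at most $k$ derivations satisfies
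\[
d\le U^C,\qquad h\le U^C\log N,\qquad q\le4knN^{4k}.
\]
Indeed, the first line of \eqref{eq:sizes} bounds $d_Y$ and $h_Y$, and the second line then bounds $d$ and $h$. Thus $\log A\le U^C\log N$. For a large enough universal $C_0$, the choice $N=\lceil U^{C_0}\rceil$ makes all these systems tame, with $d\le N$.

\emph{The induction.} We derive the initial system repeatedly, with the data of Lemma~\ref{le:descent}. For each resulting system, of dimension $j$, we construct finitely many real holomorphic maps $\chi:\DD^j\to Z$, with radii $r_1,\dots,r_j>0$, such that
\begin{enumerate}
\item[(i)] $|\chi|\le k+j+2$;
\item[(ii)] the matrix with columns $\partial_b(\pi\chi)/r_b$ has determinant of modulus $1$, and columns of norm at most $(5kB^2)^j$;
\item[(iii)] every real $x\in Z$ with $|x|\le k-j+2$ lies in $\chi([-\frac12,\frac12]^j)$ for one of these maps.
\end{enumerate}
Property (ii) is not affected by a rotation of $\pi$. For $j=0$, the maps are the real points of $Z$ with supremum norm at most $k+2$. There are at most $\deg Z$ of them.

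Let $j\ge1$. Take a datum and a map $\chi'$ constructed for the derived system, and let $z(w')$ be the component $\zeta_0$ of $\chi'(w')$. We put
\[
r_j=\frac{\rho}{6BN},\qquad \chi(w',w_j)=\tau_{z(w')}(r_jw_je_j).
\]
By (i) for $\chi'$, we have $|z(w')^{[le_j]}|\le B$ for $0\le l\le N$. On the disk of radius $2r_j$ of $\CC e_j$, the Taylor term of order $l\in\{1,\dots,N\}$ of $\tau_{z(w')}$ is therefore at most $B\,l!\,(2r_j/\rho)^l\le B(3B)^{-l}$. These bounds sum to at most $\frac12$. By Lemma~\ref{le:continuation}, the map $\chi$ is well defined, real and holomorphic, and it satisfies (i).

For (ii), we have $\pi\chi=\pi z(w')+r_jw_je_j$. The last column of the matrix is $e_j$, and its upper left block is the matrix of $\chi'$. This gives the determinant. Differentiating $G_0(z(w'))=\gamma$ yields
\[
\partial_b(\pi_jz)=-\sum_{c<j}\frac{Y_cG_0}{Y_jG_0}\,\partial_b(\pi_cz),
\]
and each ratio has modulus at most $4B^2$ by \eqref{eq:slope}. The norms of the columns thus grow by a factor of at most $1+4B^2\sqrt k\le5kB^2$.

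For (iii), take the datum, $\lambda$ and $z'$ given by Lemma~\ref{le:descent} for $x$. As $|z'|\le k-j+3$, we have $z'=\chi'(w')$ for some $\chi'$ and some $w'\in[-\frac12,\frac12]^{j-1}$. We have $|\lambda|\le r_j/2$ and $|\lambda|+r_j\le\rho/(12N)$. The maps $v\mapsto\tau_{z(w')}(ve_j)$ and $v\mapsto\tau_x((\lambda+v)e_j)$ are therefore both holomorphic for $|v|<r_j$. They agree near $0$, hence everywhere. Taking $v=-\lambda$ gives $x=\chi(w',-\lambda/r_j)$.

\emph{The charts.} For each map $\chi=(y,t,u,W)$ of the initial system, we put $\Psi(w)=P(t(w))$. Then $\partial_b\Psi=W\partial_by$. The entries of $W$ are bounded by $B$, so that the columns of $E$ have norm at most $\sqrt{nk}\,B(5kB^2)^k$. The rows of $E$ indexed by $\Sigma$ form the matrix in (ii). By the Cauchy--Binet formula, $\det(E^\top E)\ge1$ at real points.

The number of charts is bounded by the product of the number of sets $\Sigma$, of the numbers of data at the $k$ levels, and of the degree of a final system. This product is at most
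\[
n^k\,\big(4knN^{4k}N^{Ck}\big)^k\,(kD+1)^{k+1}\big(2(N'N)^k\big)^k\le n^{2k}N^{Ck^2}.
\]
We conclude with the inequality
\begin{equation}\label{eq:loglog}
k\log\log(en)\le C\big(k\log(2k)+\log n\big),
\end{equation}
which is checked separately for $\log(en)\le k^2$ and for $\log(en)>k^2$.
\end{proof}

\section{Hidden convexity of analytic models}\label{se:convex}

In \S\ref{ss:selection}, we build one convex function with large subdifferentials along countably many charts. In \S\ref{ss:main}, we deduce the main theorems. In \S\ref{ss:dictionary}, we return to the $\ell_0$ pseudonorm.

\subsection{From balanced charts to a convex function}\label{ss:selection}

\begin{proposition}\label{pr:selection}
Let $(\Psi_c)$ be a countable family of $L$-balanced charts $\DD^k\to\CC^n$, and let $p_c>0$ be weights with $\sum_cp_c\le1$. There is a convex, $2\sqrt n$-Lipschitz function $R:\RR^n\to\RR$ such that
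\begin{equation}\label{eq:selection}
\delta(\partial R(x))\le2\log(1/p_c)+Ck\log(2knL)
\end{equation}
for every $c$ and every $x$ covered by $\Psi_c$.
\end{proposition}

\begin{proof}
Let $\Lambda=2\sqrt n$ and $\Theta=2k\Lambda L$.

\emph{Reduction to finitely many points.} The convex $\Lambda$-Lipschitz functions that vanish at $0$ form a compact metrizable space for locally uniform convergence. If $R_l\to R$, then limits of subgradients of $R_l$ at $x$ are subgradients of $R$ at $x$. By Fatou's lemma, each condition \eqref{eq:selection} thus defines a closed subset, and it is enough to satisfy finitely many of them. If a point occurs in several conditions, we keep one with the largest weight. We are left with a finite set $S$ of points $x=\Psi_{c(x)}(w_x)$, with $w_x\in[-\frac12,\frac12]^k$. We discard the unused charts, and we increase the weights so that they sum to $1$.

\emph{Two families of cells.} For heights $\beta\in\RR^S$ and $x\in S$, we put
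\[
\mathcal C_x=\big\{y\in\RR^n:\|y\|\le\Lambda,\ \scal{y}{x}-\beta_x\ge\scal{y}{x'}-\beta_{x'}\ \ \forall x'\in S\big\}.
\]
With the radii $r_b$ of the chart $c(x)$, we define an affine function and a cell in $Q=[-\Theta,\Theta]^k$ by
\begin{align*}
f_x(\ell)&=\sum_{b=1}^kr_b\Big(\ell_bw_{x,b}-\frac\Theta2w_{x,b}^2\Big),\\
\mathcal D_x&=\big\{\ell\in Q: f_x(\ell)-\beta_x\ge f_{x'}(\ell)-\beta_{x'}\ \text{whenever }c(x')=c(x)\big\}.
\end{align*}
Let $E$ be the matrix of Definition~\ref{de:chart} at $w_x$, and let $\Pi_x$ be the orthogonal projection onto its range. We claim that the $k$-dimensional volumes satisfy
\begin{equation}\label{eq:shadow}
\vol(\Pi_x\mathcal C_x)\le\vol(\mathcal D_x).
\end{equation}
Let $y\in\mathcal C_x$ and $\Psi=\Psi_{c(x)}$. On $[-\frac12,\frac12]^k$, Cauchy's inequality gives
\[
\big|\partial_a\partial_b\scal{y}{\Psi}\big|\le2\Lambda L\min\{r_a,r_b\}\le2\Lambda L\sqrt{r_ar_b}.
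\]
Hence $w\mapsto\scal{y}{\Psi(w)}+\frac\Theta2\sum_br_bw_b^2$ is convex on that cube. Its gradient at $w_x$ is $(r_b\ell_b)_b$, where $\ell=E^\top y+\Theta w_x\in Q$. For $x'$ in the same chart, the gradient inequality and the definition of $\mathcal C_x$ give
\[
f_{x'}(\ell)-f_x(\ell)\le\scal{y}{x'-x}\le\beta_{x'}-\beta_x .
\]
Thus $\mathcal D_x$ contains a translate of $E^\top\mathcal C_x$. The volume of this set is $\det(E^\top E)^{1/2}\vol(\Pi_x\mathcal C_x)$, which proves \eqref{eq:shadow}.

\emph{Choice of the heights.} Let $\gamma_n$ be the standard Gaussian measure, and let $\bar\gamma$ be $\gamma_n$ conditioned on the ball of radius $\Lambda$. This ball has measure at least $\frac34$. Consider
\[
\mathcal F(\beta)=\int\max_{x\in S}\big(\scal{y}{x}-\beta_x\big)\,d\bar\gamma(y)-\sum_c\frac{p_c}{2\vol Q}\int_Q\max_{c(x)=c}\big(f_x(\ell)-\beta_x\big)\,d\ell+\frac1{2\#S}\sum_{x\in S}\beta_x .
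\]
Adding a constant to all the heights leaves $\mathcal F$ unchanged. When $\min_x\beta_x=0$, the first two terms, with their signs, are bounded below independently of $\beta$, and the third one is coercive. Therefore $\mathcal F$ has a minimizer, which we now fix.

In each maximum, the affine functions have distinct linear parts, so that ties occur on null sets. Hence $\mathcal F$ is differentiable, and the vanishing of its gradient reads
\[
\bar\gamma(\mathcal C_x)=\frac{p_{c(x)}\vol(\mathcal D_x)}{2\vol Q}+\frac1{2\#S}.
\]
With \eqref{eq:shadow}, we obtain
\begin{equation}\label{eq:thick}
\gamma_n(\mathcal C_x)>\theta_x\vol(\Pi_x\mathcal C_x),\qquad\text{where }\theta_x=\tfrac38\,p_{c(x)}(2\Theta)^{-k}.
\end{equation}

\emph{Each cell has a large fiber.} For $v$ in the range of $\Pi_x$, let $\mathcal C_{x,v}=\{v'\in\ker\Pi_x:v+v'\in\mathcal C_x\}$. By \eqref{eq:thick} and Fubini's theorem, some $v$ satisfies
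\[
e^{-\|v\|^2/2}\,\gamma_{n-k}(\mathcal C_{x,v})\ge\theta_x .
\]
Talagrand's inequality (A1), applied in $\ker\Pi_x$, then gives
\[
\delta(\mathcal C_x)\le\EE\|\Pi_x\xi-v\|^2+2\log\frac1{\gamma_{n-k}(\mathcal C_{x,v})}\le k+2\log\frac1{\theta_x}.
\]

\emph{The function.} We define
\[
R(z)=\max_{\|y\|\le\Lambda}\Big(\scal{y}{z}-\max_{x\in S}\big(\scal{y}{x}-\beta_x\big)\Big).
\]
This function is convex and $\Lambda$-Lipschitz. At $z=x\in S$, the expression to be maximized is at most $\beta_x$, with equality for all $y\in\mathcal C_x$. Hence $\mathcal C_x\subset\partial R(x)$, and $R-R(0)$ satisfies the required conditions.
\end{proof}

\subsection{Large subdifferentials at every point of a model}\label{ss:main}

Here is the main result of the paper.

\begin{theorem}\label{th:main}
Let $X\subset\RR^n$ be an analytic model with $k$ parameters and $M$ pieces. There is a convex Lipschitz function $R:\RR^n\to\RR$ such that, for all $x\in X$ and all $\varepsilon\in\,]0,1]$,
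\[
\delta\big(\partial_\varepsilon R(x)\big)\le H(\varepsilon):=C\Big(k^2\log\big(2k\log(e/\varepsilon)\big)+k\log n\Big)+2\log M .
\]
\end{theorem}

\begin{proof}
For $D\in\{2,4,8,\dots\}$, let $\Phi_{i,D}$ be the Taylor polynomial of order $D$ of $\Phi_i$ at $0$. The homogeneous term of degree $l$ of $\Phi_i$ has norm at most $2^{-l}$ on the closed unit polydisk. Hence $\|\Phi_{i,D}\|\le2$ and $\|\Phi_i-\Phi_{i,D}\|\le2^{-D}$ there. We remove all singular parameters by putting
\[
P_{i,D}(t)=\big(\Phi_{i,D}(t),\,2^{-D}t\big)\in\CC^{n+k}.
\]
The last $k$ rows of $P_{i,D}'$ have determinant $2^{-kD}$. Theorem~\ref{th:cover} thus applies with $T=kD$ and $\Omega=[-1,1]^k$. It covers $P_{i,D}([-1,1]^k)$ by $m_{i,D}$ charts, where
\[
\log m_{i,D}\le C\big(k^2\log(kD)+k\log n\big).
\]
We give each of them the weight $1/(MDm_{i,D})$. These weights sum to $1$ over all $i$ and $D$. Proposition~\ref{pr:selection} provides a convex function $\tilde R$ on $\RR^{n+k}$, with Lipschitz constant $\Lambda=2\sqrt{n+k}$, such that
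\[
\delta\big(\partial\tilde R(P_{i,D}(t))\big)\le C\big(k^2\log(kD)+k\log n\big)+2\log M
\]
for all $i$, $D$ and $t\in[-1,1]^k$. We put $R(z)=\tilde R(z,0)$.

Let $x=\Phi_i(t)$ and $\tilde x=P_{i,D}(t)$, so that $\|\tilde x-(x,0)\|\le2\sqrt k\,2^{-D}$. Any $\tilde y=(y,y')\in\partial\tilde R(\tilde x)$ has norm at most $\Lambda$. Therefore, for all $z\in\RR^n$,
\[
R(z)\ge\tilde R(\tilde x)+\scal{\tilde y}{(z,0)-\tilde x}\ge R(x)+\scal{y}{z-x}-4\Lambda\sqrt k\,2^{-D}.
\]
We take the least $D$ such that $4\Lambda\sqrt k\,2^{-D}\le\varepsilon$; it satisfies $D\le C\log(2kn/\varepsilon)$. Then $\partial_\varepsilon R(x)$ contains the projection of $\partial\tilde R(\tilde x)$ on $\RR^n$. An orthogonal projection does not increase $\delta$, and we conclude by \eqref{eq:loglog}.
\end{proof}

For polynomial models, we obtain exact subgradients at all regular parameters.

\begin{theorem}\label{th:exact}
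Let $P_1,\dots,P_M:\CC^k\to\CC^n$ be real polynomial maps of degree at most $D\ge1$, with $|P_i|\le2$ on $\DD^k$. There is a convex Lipschitz function $R:\RR^n\to\RR$ with the following property. If $t\in[-1,1]^k$ and $\kappa\ge1$ are such that $\|P_i'(t)v\|\ge\|v\|/\kappa$ for all $v\in\RR^k$, then
\[
\delta\big(\partial R(P_i(t))\big)\le C\Big(k^2\log\big(2kD\log(e\kappa)\big)+k\log n\Big)+2\log M .
\]
\end{theorem}

\begin{proof}
We apply Theorem~\ref{th:cover} to each $P_i$ and each $T\in\{2,4,8,\dots\}$. We share the weight $1/(MT)$ equally among the resulting charts, and we apply Proposition~\ref{pr:selection}. By the Cauchy--Binet formula, some $k\times k$ minor of $P_i'(t)$ has modulus at least $(\kappa\sqrt n)^{-k}$. The point $P_i(t)$ is thus covered for some $T\le Ck\log(e\kappa n)$, and we conclude by \eqref{eq:loglog}.
\end{proof}

The assumption concerns the single parameter $t$. Other sheets of the model may pass arbitrarily close to $P_i(t)$, or through it. By Proposition~\ref{pr:recovery} with $\varepsilon=\eta=0$, a number of measurements of the order of the above bound makes $P_i(t)$ the unique solution of \eqref{eq:program}, with high probability.

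For fixed $k$, the double logarithm in Theorem~\ref{th:main} is necessary.

\begin{proposition}\label{pr:lower}
Let $k\ge1$ and $l\ge12$ be integers, and let $n=kl$ and $\varepsilon=18^{-2^l}$. There is an analytic model $X\subset\RR^n$, with $k$ parameters and one piece, such that every convex $R:\RR^n\to\RR$ satisfies
\[
\sup_{x\in X}\delta\big(\partial_\varepsilon R(x)\big)\ge kl/16 .
\]
\end{proposition}

\begin{proof}
Let $D=2^l$. The Lagrange polynomials of $D$ equally spaced nodes of $[-1,1]$, endpoints included, are bounded on the disk of radius $2$ by $(3(D-1))^{D-1}/(D-1)!\le9^D$. Hence there is a real polynomial curve $\varphi:\CC\to\CC^l$ that maps the nodes onto $\{-1,1\}^l$, with $|\varphi|\le D\,9^D\le1/\varepsilon$ on that disk. The map $\Phi(t)=\varepsilon n^{-1/2}(\varphi(t_1),\dots,\varphi(t_k))$ defines an analytic model that contains $S=\varepsilon n^{-1/2}\{-1,1\}^n$.

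Let $x$ maximize $R$ on $S$. For $y\in\partial_\varepsilon R(x)$ and $x'\in S$, we have $\scal{y}{x'-x}\le\varepsilon$ and $\|x'-x\|\le2\varepsilon$. Therefore
\[
2\varepsilon\,\dist\big(\xi,\partial_\varepsilon R(x)\big)\ge\max_{x'\in S}\scal{\xi}{x'-x}-\varepsilon .
\]
The expected distance is thus at least $(\sqrt{2n/\pi}-1)/2$, which is at least $\sqrt n/4$ since $n\ge12$.
\end{proof}

\subsection{Sparse optimization in an analytic dictionary}\label{ss:dictionary}

\begin{corollary}\label{co:dictionary}
Let $\omega\in\,]0,1]$. Let $a$ be a real holomorphic map with values in $\CC^n$, defined near the set of the $\theta\in\CC^p$ whose coordinates are within distance $\omega$ of $[-1,1]$, with $\|a\|\le1$ on that set. Let $s\ge1$, $c_{\max}>0$, $k=s(p+1)$, and
\[
X=\Big\{\sum_{i=1}^sc_i\,a(\theta_i):\ c_i\in[-c_{\max},c_{\max}],\ \theta_i\in[-1,1]^p\Big\}.
\]
There is a convex function $R:\RR^n\to\RR$ with the following properties, where
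\[
H(\varepsilon)=C\Big(k^2\log\big(2k\log(e\,c_{\max}/\varepsilon)\big)+k\log(n/\omega)\Big),\qquad0<\varepsilon\le c_{\max}.
\]
\begin{enumerate}
\item[(a)] Let $x\in X$ and $m\ge H(\varepsilon)$. With probability at least $1-e^{-m/32}$ over $\Gamma$, whenever $\|\Gamma x-b\|\le\eta$, all the solutions of \eqref{eq:program} lie within distance $\max\{\varepsilon,8\eta/\sqrt m\}$ of $x$.
\item[(b)] For all $x^*\in\RR^n$ and $\sigma\in\,]0,c_{\max}]$, the estimator of Proposition~\ref{pr:recovery}(b) satisfies
\[
\EE\|\hat x-x^*\|^2\le\dist(x^*,X)^2+\sigma^2H(\sigma).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
We split $[-1,1]$ into $\lceil2/\omega\rceil$ equal intervals, and we parametrize each of them, as well as $[-c_{\max},c_{\max}]$, affinely by $[-1,1]$. This shows that $X/\mu$, with $\mu=2sc_{\max}$, is an analytic model with $k$ parameters and $M\le(3/\omega)^{sp}$ pieces. Let $R_0$ be given by Theorem~\ref{th:main}, and put $R(z)=\mu R_0(z/\mu)$. Then $\partial_\varepsilon R(x)=\partial_{\varepsilon/\mu}R_0(x/\mu)$.

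If the constant in $H$ is large enough, we get $\delta(\partial_\varepsilon R(x))\le H(\varepsilon)/16$ on $X$, and $H(\varepsilon)\ge64$. For (a), we apply Proposition~\ref{pr:recovery}(a) with $\lambda=\sqrt m/4$, which gives $\nu\ge\sqrt m/2-2\ge\sqrt m/4$. For (b), we apply Proposition~\ref{pr:recovery}(b) with $\varepsilon=\sigma$, at a point of $X$ closest to $x^*$.
\end{proof}

The parameters $\theta_i$ may be arbitrarily close, and the signs of the coefficients are free. Large coefficients, which occur when nearby atoms almost cancel, enter only through a double logarithm.

\section{Conclusion}

We have shown that every analytic model, as in Definition~\ref{de:model}, carries one convex function whose approximate subdifferentials are large at all of its points. Convex minimization thus recovers any given sparse signal of a bounded analytic dictionary, without separation. The number of Gaussian measurements is nearly quadratic in the number of parameters, and doubly logarithmic in the ratio of the coefficient bound to the precision. Unlike the convex factor of \cite{CDL}, the function is not required to take the values of $\ell_0$ on the sphere, and Proposition~\ref{pr:factor} shows that this freedom is needed.

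Several questions remain open. Our upper bound is of order $k^2$, up to logarithms, whereas our lower bound is of order $k$. For polynomial models, we do not know whether the term in $\log\log\kappa$ can be removed, which is what exact recovery at singular parameters would seem to require. Our probabilistic statements hold for each signal, and we have not proved them for all signals simultaneously. Finally, the function comes from a compactness argument, and we give no efficient way to evaluate it.

\appendix

\section{Classical results used in the proofs}\label{ap}

\begin{enumerate}
\item[(A1)] \emph{Talagrand's inequality} \cite{Talagrand}. The squared quadratic transport distance from a probability measure to $\gamma_n$ is at most twice its relative entropy with respect to $\gamma_n$. Applied to $\gamma_n$ conditioned on a closed set $S$ of positive measure, this gives $\delta(S)\le2\log(1/\gamma_n(S))$.

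\item[(A2)] \emph{Gordon's theorem} \cite{Gordon}, combined with Gaussian concentration (see \cite[Sect.~3]{CRPW}). Let $U$ be a nonempty subset of the unit sphere of $\RR^n$, let $\Gamma$ be a standard Gaussian $m\times n$ matrix, and let $\lambda>0$. With probability at least $1-e^{-\lambda^2/2}$,
\[
\inf_{u\in U}\|\Gamma u\|\ge\sqrt{m-1}-\EE\sup_{u\in U}\scal{\xi}{u}-\lambda .
\]

\item[(A3)] \emph{Banach's theorem} \cite{Banach}. The norm of a symmetric multilinear form $f$ on a real Euclidean space is equal to $\max_{\|v\|=1}|f(v,\dots,v)|$.

\item[(A4)] \emph{B\'ezout's inequality} \cite{Heintz}. Define the degree of a complex affine algebraic set as the sum of the degrees of its irreducible components. Then $\deg(Z_1\cap Z_2)\le\deg Z_1\deg Z_2$. Consequently, if $Z$ has pure dimension $j$, the graph over $Z$ of a polynomial map of degree at most $d\ge1$ has degree at most $d^j\deg Z$. Indeed, a generic affine section of codimension $j$ of the graph corresponds to the intersection of $Z$ with $j$ hypersurfaces of degree at most $d$.
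\end{enumerate}

\begin{thebibliography}{99}

\bibitem{AHA} F.~Aurenhammer, F.~Hoffmann and B.~Aronov. Minkowski-type theorems and least-squares clustering. \emph{Algorithmica} 20, 1998.

\bibitem{Banach} S.~Banach. \"Uber homogene Polynome in $(L^2)$. \emph{Studia Math.} 7, 1938.

\bibitem{BW} R.~Baraniuk and M.~Wakin. Random projections of smooth manifolds. \emph{Found. Comput. Math.} 9, 2009.

\bibitem{BN} G.~Binyamini and D.~Novikov. Complex cellular structures. \emph{Ann. of Math.} 190, 2019.

\bibitem{BJPD} A.~Bora, A.~Jalal, E.~Price and A.~Dimakis. Compressed sensing using generative models. \emph{ICML}, 2017.

\bibitem{CQXY} J.-F.~Cai, X.~Qu, W.~Xu and G.-B.~Ye. Robust recovery of complex exponential signals from random Gaussian projections via low rank Hankel matrix reconstruction. \emph{Appl. Comput. Harmon. Anal.} 41, 2016.

\bibitem{CFG} E.~Cand\`es and C.~Fernandez-Granda. Towards a mathematical theory of super-resolution. \emph{Comm. Pure Appl. Math.} 67, 2014.

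\bibitem{CDL} J.-P.~Chancelier and M.~De Lara. Capra-convexity, convex factorization and variational formulations for the $\ell_0$ pseudonorm. \emph{Set-Valued Var. Anal.} 30, 2022.

\bibitem{CRPW} V.~Chandrasekaran, B.~Recht, P.~Parrilo and A.~Willsky. The convex geometry of linear inverse problems. \emph{Found. Comput. Math.} 12, 2012.

\bibitem{CPW} R.~Cluckers, J.~Pila and A.~Wilkie. Uniform parameterization of subanalytic sets and diophantine applications. \emph{Ann. Sci. \'Ec. Norm. Sup\'er.} 53, 2020.

\bibitem{Gordon} Y.~Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\RR^n$. \emph{Lecture Notes in Math.} 1317, 1988.

\bibitem{Heintz} J.~Heintz. Definability and fast quantifier elimination in algebraically closed fields. \emph{Theoret. Comput. Sci.} 24, 1983.

\bibitem{KKMR} J.~Kelner, F.~Koehler, R.~Meka and D.~Rohatgi. On the power of preconditioning in sparse linear regression. arXiv:2106.09207.

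\bibitem{OH} S.~Oymak and B.~Hassibi. Sharp MSE bounds for proximal denoising. \emph{Found. Comput. Math.} 16, 2016.

\bibitem{PKP} C.~Poon, N.~Keriven and G.~Peyr\'e. The geometry of off-the-grid compressed sensing. \emph{Found. Comput. Math.} 23, 2023.

\bibitem{Talagrand} M.~Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.} 6, 1996.

\bibitem{TGV} Y.~Traonmilin, R.~Gribonval and S.~Vaiter. A theory of optimal convex regularization for low-dimensional recovery. arXiv:2112.03540.

\bibitem{Yomdin} Y.~Yomdin. Analytic reparametrization of semi-algebraic sets. \emph{J. Complexity} 24, 2008.

\bibitem{ZWJ} Y.~Zhang, M.~Wainwright and M.~Jordan. Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. arXiv:1503.03188.

\end{thebibliography}

\end{document}
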